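\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\allowdisplaybreaks

\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\G{\mathbf{G}}
\def\H{\mathbf{H}}
\def\I{\mathbf{I}}
\def\J{\mathbf{J}}
\def\K{\mathbf{K}}
\def\L{\mathbf{L}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\S{\mathbf{S}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\cN{\mathcal{N}}
\def\tr{\mathop{\mathrm{tr}}}

\begin{document}

\title{Plug-and-play ISTA with nonlocal means under wide blur: typical convergence and a critical image size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) ISTA with the ordinary, nonsymmetric nonlocal means (NLM) denoiser is observed to converge in deblurring for step sizes up to $2$. The known theory does not explain this. We analyze the unmodified algorithm when the NLM parameters are fixed, the weights are eventually frozen, and the radius $\sigma$ of a two-dimensional blur is large. Uniform, disk and truncated Gaussian blurs are allowed. Let $h$ be the NLM bandwidth, $\tau$ the level of the Gaussian noise, and $n$ the number of pixels. If $n\leqslant\sigma^{ch^2/\tau^2}$, then for every ground truth in $[0,1]^n$, with high probability, PnP-ISTA converges for all step sizes up to $2-o(1)$. For smooth blurs and weights computed from the observation, the exponent is sharp up to a constant factor: if $h\geqslant C\tau$ and $\sigma^{Ch^2/\tau^2}\leqslant n\leqslant\exp(\sigma^\varepsilon)$, then for each fixed step size in $(0,2)$, with high probability, PnP-ISTA diverges from almost every initialization. Our convergence analysis also covers superresolution and PnP-ADMM when the weights come from a piecewise smooth image plus a stationary random field of finite range.
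\end{abstract}

\section{Introduction}
\label{sec:intro}

In deblurring and superresolution, an image must be estimated from noisy linear measurements $y$ taken through a forward matrix $\A$. Plug-and-play (PnP) methods \cite{Venkat,Sreehari} do this by alternating a data-fitting step with a denoiser. The simplest is PnP-ISTA,
\begin{equation}
\label{eq:ista}
x_{k+1}=\W\big(x_k-\gamma\A^\top(\A x_k-y)\big),
\end{equation}
where we normalize $\|\A\|=1$. For a kernel denoiser such as nonlocal means (NLM) \cite{Buades}, we have $\W=\D^{-1}\K$. Here $\K$ is a symmetric matrix of patch similarities in a guide image, and the diagonal matrix $\D$ holds its row sums, or degrees. The analysis is difficult because $\W$ and $\A^\top\A$ are self-adjoint in different inner products.

Gavaskar and Chaudhury \cite{GC} used Gershgorin's theorem to prove that \eqref{eq:ista} converges for inpainting when $0<\gamma<1$. They conjectured that the bound can be raised to $2$, observed convergence up to that value in deblurring, and asked for step-size bounds for other inverse problems and for extensions to FISTA and ADMM. The range $0<\gamma<2$ is now known for inpainting and for symmetric denoisers \cite{Athalye}. It is also known for a modified algorithm \cite{Scaled} in which the gradient is multiplied by $\D^{-1}$ \cite{Sinha}. For \eqref{eq:ista} itself, Banerjee and Chaudhury \cite{Banerjee} obtained convergence for sufficiently small steps, with explicit bounds in special cases. Sinha et al.\ \cite{Sinha} showed that the update need not be a contraction in either natural norm, and reported having neither a proof of convergence nor a counterexample. This leaves two questions:

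(i) Is there a mechanism that makes the unmodified algorithm converge on the whole range of step sizes?\\
\indent (ii) If so, where does it stop working?

\textbf{Contributions}.
We answer both questions for fixed NLM parameters and a blur of large radius $\sigma$, by treating the guide as a random image.

(i) Suppose the guide is a piecewise smooth image plus a stationary field of finite range without very large values, and has at most $\exp(\sigma^\varepsilon)$ pixels. Then, with high probability, PnP-ISTA converges linearly for all $0<\gamma\leqslant2-\sigma^{-\varepsilon}$, in deblurring and in superresolution. So does PnP-ADMM, for proximal parameters up to $\sigma^\varepsilon$ (Theorem \ref{thm:main}).

(ii) For deblurring with Gaussian noise of level $\tau$ and bandwidth $h$, this applies to every ground truth in $[0,1]^n$ when $n\leqslant\sigma^{ch^2/\tau^2}$. It covers the usual practice of updating the weights a fixed number of times before freezing them (Theorem \ref{thm:protocol}).

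(iii) The limit on the image size is real. For smooth blurs, weights computed from the observation and $h\geqslant C\tau$, divergence is typical when $\sigma^{Ch^2/\tau^2}\leqslant n\leqslant\exp(\sigma^\varepsilon)$ (Theorem \ref{thm:div}).

\textbf{Organization}. The model is set up in \S\ref{sec:problem} and the results are stated in \S\ref{sec:results}. We explain their mechanisms and limitations in \S\ref{sec:disc} and conclude in \S\ref{sec:conc}. All proofs are in \S\ref{sec:proofs}.

\section{Problem statement}
\label{sec:problem}

Images are functions on the $N\times N$ discrete torus, and $n=N^2$. A \emph{bond} is a pair of horizontally or vertically adjacent pixels, and $\nabla v$ is the vector of differences of $v$ across bonds. Unmarked norms are Euclidean or spectral, and $\varrho$ denotes the spectral radius.

Let $\H$ be convolution with a kernel $a$, and let $\S$ keep every $q$th pixel in both directions, where $q$ divides $N$. We take
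\[
\A=\S\H/\|\S\H\|,\qquad \B=\A^\top\A .
\]
Deblurring is the case $q=1$, in which $\A=\H$.

\begin{assumption}
\label{asm:blur}
The kernel $a$ is nonnegative, sums to $1$, and is supported in $[-\sigma,\sigma]^2$, where $\sigma\leqslant N/10$ is an integer. Moreover,
\[
\|a\|_\infty\leqslant C_a\sigma^{-2},\qquad \|\nabla a\|_1\leqslant C_a\sigma^{-1}.
\]
\end{assumption}

This holds for uniform square and disk blurs, and for Gaussians truncated at a fixed number of standard deviations. It does not require $\H$ to be invertible.

Fix a patch radius $p\geqslant0$, a bandwidth $h>0$, and an even window function $s:\mathbb{Z}^2\to[0,1]$. We assume that $s(0)=1$, that $s$ is positive at the four neighbors of $0$, and that $s(j)=0$ for $\|j\|_\infty>r$. Box and hat windows are both allowed. For a guide $g$, NLM is given by
\begin{equation}
\label{eq:nlm}
K_{ij}=s(i-j)\exp\Big(-\frac1{h^2}\sum_{\|l\|_\infty\leqslant p}(g_{i+l}-g_{j+l})^2\Big),\qquad d_i=\sum_jK_{ij},
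\end{equation}
and $\W=\W(g)=\D^{-1}\K$ with $\D=\mathrm{diag}(d_i)$.

Once the guide is frozen, \eqref{eq:ista} is an affine iteration with matrix
\[
\P=\W(\I-\gamma\B).
\]
PnP-ADMM with parameter $\rho>0$ is
\begin{gather*}
x_{k+1}=(\I+\rho\B)^{-1}(v_k-w_k+\rho\A^\top y),\\
v_{k+1}=\W(x_{k+1}+w_k),\qquad w_{k+1}=w_k+x_{k+1}-v_{k+1}.
\end{gather*}
In the variable $x_{k+1}+w_k$, it is an affine iteration with matrix
\[
\R=\I-\W+(\I+\rho\B)^{-1}(2\W-\I).
\]
Each method converges from every initialization if the spectral radius of its matrix is below $1$. If the spectral radius exceeds $1$, the iterates are unbounded for almost every initialization.

Throughout, $p,s,h,q,C_a$ and the noise model are fixed. ``Large $\sigma$'' means larger than a threshold that depends on these fixed quantities but not on $n$.

\section{Convergence Results}
\label{sec:results}

Let $\varepsilon>0$ be a small absolute constant, chosen in \S\ref{sec:proofs}. We consider guides $g=u+\xi$ with the following two components.

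A \emph{cartoon} is an image $u$ with $\|\nabla u\|_\infty\leqslant1$ such that the sum of $|\nabla u|$ over the bonds of any $\sigma\times\sigma$ square is at most $\sigma^{1+\varepsilon}$. An image with values in $[0,1]$ qualifies if each such square contains sharp edges of total length $O(\sigma)$ and the slope elsewhere is $O(1/\sigma)$. In particular, $\H x$ is a cartoon for \emph{every} $x\in[0,1]^n$ when $\sigma$ is large.

A \emph{texture} is a random image $\xi$ obtained by applying a fixed shift-invariant filter of finite range, possibly nonlinear, to an array of independent and identically distributed variables. White noise is the simplest example.

\begin{theorem}
\label{thm:main}
There is a constant $c_1\in(0,1)$, depending only on $p$, with the following property. Suppose that Assumption \ref{asm:blur} holds, $\xi$ is a texture, $\sigma$ is large, and $n\leqslant\exp(\sigma^\varepsilon)$. Put $\Lambda(t)=\sigma^{1/10}(\sigma^2+1/t)$. With probability at least
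\begin{equation}
\label{eq:prob}
1-e^{-\sigma^\varepsilon}-\mathbb{P}\big(\|\xi\|_\infty>c_1h\sqrt{\log\sigma}\big),
\end{equation}
the following hold for $\W=\W(u+\xi)$, simultaneously for all cartoons $u$ and all $k\geqslant0$:
\begin{align*}
\|\P^k\|&\leqslant\Lambda(\gamma)\,e^{-k/\Lambda(\gamma)}&&\text{for all }0<\gamma\leqslant2-\sigma^{-\varepsilon},\\
\|\R^k\|&\leqslant\Lambda(\rho)\,e^{-k/\Lambda(\rho)}&&\text{for all }0<\rho\leqslant\sigma^{\varepsilon}.
\end{align*}
If the weight of each bond is replaced by $\max(K_{ij},\kappa_0)$ before normalization, for a fixed $\kappa_0\in(0,1]$, then the last term in \eqref{eq:prob} can be omitted.
\end{theorem}

The bounds do not depend on $n$. The range of $\gamma$ is asymptotically exact, because in deblurring the constant image is an eigenvector of $\P$ with eigenvalue $1-\gamma$.

Since Theorem \ref{thm:main} holds for all cartoons at once, $u$ may depend on the noise. This lets us treat guides produced by the algorithm itself. Consider
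\begin{equation}
\label{eq:data}
y=\H x^\natural+\nu,\qquad x^\natural\in[0,1]^n,
\end{equation}
where $x^\natural$ is deterministic and $\nu$ is white Gaussian noise with fixed standard deviation $\tau>0$.

\begin{theorem}
\label{thm:protocol}
Consider the deblurring problem \eqref{eq:data} under Assumption \ref{asm:blur}. Let $x_0$ be $y$, or its median over a fixed window. Fix $k_0\geqslant0$ and run \eqref{eq:ista} with the denoiser $\W(x_{\min(k,k_0)})$ in step $k$. There is $c=c(p)>0$ such that, if $\sigma$ is large and
\[
n\leqslant\sigma^{ch^2/\tau^2},
\]
then with probability at least $1-3/n$ the iterates converge linearly for all $0<\gamma\leqslant2-\sigma^{-\varepsilon}$.
\end{theorem}

For example, if $\sigma$ is a fixed positive power of $n$, it suffices to take $h$ to be a large enough constant multiple of $\tau$. The next result shows that the exponent in Theorem \ref{thm:protocol} has the right order. We call the blur \emph{smooth} if $a_i$ is proportional to $\psi(i/\sigma)$ for a fixed nonzero $C^\infty$ function $\psi\geqslant0$ supported in $[-1,1]^2$.

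\begin{theorem}
\label{thm:div}
Consider \eqref{eq:data} with a smooth blur and $\W=\W(y)$, and fix $\gamma\in(0,2)$. There is $C=C(p,s)$ such that, if $h\geqslant C\tau$, $\sigma$ is large and
\[
\sigma^{Ch^2/\tau^2}\leqslant n\leqslant\exp(\sigma^\varepsilon),
\]
then $\varrho(\P)>1$ with probability $1-O(1/\sigma)$, uniformly in $x^\natural$. On this event, PnP-ISTA diverges from almost every initialization.
\end{theorem}

\section{Discussion}
\label{sec:disc}

The condition in \cite{GC} asks that more than half of each row sum of $\W\B$ lie inside the denoising window. In our deblurring setting, that fraction is $O(\sigma^{-2})$, so the condition fails. Our results also do not require $\W$ to be close to symmetric, since the degrees may fluctuate by amounts that do not decrease with $\sigma$.

Convergence comes from averaging. In the inner product defined by $\D$, the only troublesome term is the product of the degree fluctuations with the data gradient. The data gradient varies slowly, so the fluctuations largely cancel. In two dimensions this cancellation is borderline, and our estimate of it loses logarithmic factors. The missing gain comes from the eigenvalue equation, which forces the data gradient of a slowly decaying mode to be smaller than its obvious bound by a power of $\sigma$.

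Divergence comes from rare \emph{traps}. Large noise values can cut small clusters of pixels off from the rest of the image. NLM averages a cluster with weights proportional to the degrees, whereas the blur sees all its pixels almost equally. If these two notions of center put two clusters in opposite orders, the data step pushes their difference in the wrong direction. The trap that we construct has probability $\sigma^{-\Theta(h^2/\tau^2)}$, which accounts for the critical size.

Both mechanisms have precedents. Averaging and trapping are central themes in the theory of random walks among random conductances \cite{Biskup}. Instability caused by a mismatch between an operator and its intended adjoint is familiar in tomography \cite{Zeng}.

The results are asymptotic. We have not optimized the constants, and we do not certify the particular parameter values used in \cite{GC}. The instability that we construct can be very slow, so Theorem \ref{thm:div} does not predict a visible failure in a short run. Assumption \ref{asm:blur} also excludes thin motion blurs.

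\section{Conclusion}
\label{sec:conc}

For wide blurs and fixed NLM parameters, we showed that unmodified PnP-ISTA typically converges on essentially the whole classical range of step sizes, provided that the image is not too large. With Gaussian noise, a smooth blur and the observation as guide, the critical size is $\sigma^{\Theta(h^2/\tau^2)}$ for large $h/\tau$. A positive floor on the four nearest-neighbor weights extends the guarantee in this setting to $\exp(\sigma^\varepsilon)$ pixels. Two questions remain:\\
\indent (i) Is there an exact critical exponent, and what is it for uniform blur?\\
\indent (ii) What is the typical behavior of PnP-FISTA, or of PnP-ISTA with a window as wide as the blur?

\section{Proofs}
\label{sec:proofs}

Put $M=\sigma^\varepsilon$. We write $U\lesssim U'$ if $U\leqslant M^{C_0}U'$ for an absolute constant $C_0$ and all large $\sigma$. This notation absorbs powers of $\log\sigma$ and all factors that depend on the fixed parameters. Only finitely many exponents $C_0$ occur below, and none depends on $\varepsilon$. We choose $\varepsilon$ so that $M^{C_0}\leqslant\sigma^{1/100}$ for each of them. Vectors may be complex.

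For an image $v$ and a measurement vector $f$, define the Hilbert norms
\[
\|v\|_X^2=\|\nabla v\|^2+\sigma^{-2}\|v\|^2,\qquad
\|f\|_Y^2=\sigma^{1/3}\|\A^\top f\|^2+\sigma^{-1/6}\|f\|^2 .
\]
Partition the torus into rectangular tiles $Q$ with sides between $\sigma$ and $2\sigma$, and put $[v]^2=\sum_Q\max_{i\in Q}|v_i|^2$.

\begin{lemma}
\label{lem:blur}
Under Assumption \ref{asm:blur},
\begin{gather}
\|\nabla\A^\top f\|\lesssim\|f\|/\sigma,\qquad \|v\|\lesssim\sigma\|\nabla v\|+\|\A v\|,\label{eq:basic}\\
[v]\lesssim\|v\|_X,\qquad \sigma[\A^\top f]\lesssim\|f\|_Y.\label{eq:sup}
\end{gather}
\end{lemma}

\begin{proof}
Since $1/q\leqslant\|\S\H\|\leqslant1$, we can write $\A^\top f=\H^\top\tilde f$ with $\|\tilde f\|\leqslant q\|f\|$. Young's inequality gives the first bound. The second follows from $\|v-\H v\|\leqslant2\sigma\|\nabla v\|$ and $\|\H v\|\lesssim\|\S\H v\|+\|\nabla\H v\|$.

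Next, expand $v$ in the cosine basis of a tile $Q$. The nonzero frequencies satisfy $|Q|^{-1}\sum_{\omega\neq0}|\omega|^{-2}=O(\log\sigma)$. By Cauchy--Schwarz,
\[
\max_Q|v|^2\lesssim\|\nabla v\|_Q^2+\sigma^{-2}\|v\|_Q^2 .
\]
Summing over the tiles gives the third bound.

Finally, let $\phi=\A^\top f$ and $\delta=\lceil\sigma^{5/6}\rceil$, and let $Q'$ be the $2\sigma$-neighborhood of $Q$. For each $i\in Q$ there is a pixel $j$ with $\|i-j\|_\infty\leqslant\delta$ and $|\phi_j|\leqslant\|\phi\|_{Q'}/\delta$. Bounding a squared Euclidean norm by the product of the $\ell^\infty$ and $\ell^1$ norms gives
\[
\|a(\cdot-i)-a(\cdot-j)\|^2\lesssim\sigma^{-2}\cdot\delta/\sigma .
\]
Hence $\sigma^2|\phi_i|^2\lesssim(\sigma/\delta)^2\|\phi\|_{Q'}^2+(\delta/\sigma)\|\tilde f\|_{Q'}^2$. The sets $Q'$ have bounded overlap, so the fourth bound follows.
\end{proof}

We call a real array $\eta$ \emph{negligible} if
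\[
|\langle v,\mathrm{diag}(\eta)\A^\top f\rangle|\lesssim\|v\|_X\|f\|_Y\qquad\text{for all }v,f .
\]

\begin{lemma}
\label{lem:negl}
{\upshape(a)} If $\sum_{i\in Q}|\eta_i|\lesssim\sigma$ for every tile $Q$, then $\eta$ is negligible.

{\upshape(b)} Let $d_i(\xi)$ be the degrees computed from a texture $\xi$, and let $\bar d$ be their common mean. Let $\eta_i=d_i(\xi)-\bar d$ on a deterministic set of pixels and $\eta_i=0$ elsewhere. If $\log n\leqslant M$, then $\eta$ is negligible with probability at least $1-e^{-M}$.
\end{lemma}

\begin{proof}
In (a), the form is $\lesssim\sigma[v][\A^\top f]$, and \eqref{eq:sup} applies.

For (b), use orthonormal coordinates for the $X$ and $Y$ norms. Let the vectors $\alpha_i$ and $\beta_i$ represent the functionals $v\mapsto v_i$ and $f\mapsto(\A^\top f)_i$. We must bound the norm of $\sum_iZ_i$, where $Z_i=\eta_i\alpha_i\beta_i^\top$. By \eqref{eq:sup} and the definitions of the norms,
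\[
\|\alpha_i\|\lesssim1,\quad\|\beta_i\|\lesssim\sigma^{-1},\quad
\Big\|\sum_i\alpha_i\alpha_i^\top\Big\|\leqslant\sigma^2,\quad
\Big\|\sum_i\beta_i\beta_i^\top\Big\|\leqslant1 .
\]
The $\eta_i$ are bounded and centered. They have a fixed range of dependence, so the pixels split into a bounded number of classes within which they are independent.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. For independent centered matrices $Z_i$ with at most $n$ rows and columns and $\|Z_i\|\leqslant b_0$, it states that
\[
\mathbb{P}\Big(\Big\|\sum Z_i\Big\|\geqslant x\Big)\leqslant2n\exp\Big(-\frac{x^2}{2v_0+2b_0x/3}\Big),
\]
where $v_0=\max(\|\sum\mathbb{E}Z_iZ_i^\top\|,\|\sum\mathbb{E}Z_i^\top Z_i\|)$. In each class, $b_0\lesssim1$ and $v_0\lesssim1$. Taking $x$ to be a sufficiently large absolute power of $M$ and summing over the classes proves (b).
\end{proof}

The next result is deterministic.

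\begin{proposition}
\label{prop:res}
Let $\K$ be symmetric, with entries in $[0,1]$, unit diagonal and range $r$. Suppose that every bond has weight at least $1/M$, and that $(d_i-\bar d)$ is negligible for some $\bar d\in[1,(2r+1)^2]$. Then, for $|\lambda|\geqslant1$, $0<\gamma\leqslant2-1/M$ and $0<\rho\leqslant M$,
\[
\|(\lambda\I-\P)^{-1}\|\lesssim\sigma^2+1/\gamma,\qquad
\|(\lambda\I-\R)^{-1}\|\lesssim\sigma^2+1/\rho .
\]
\end{proposition}

\begin{proof}
Write $\R=(\I+\mathbf{F}_1\mathbf{F}_2)/2$, where $\mathbf{F}_1=2(\I+\rho\B)^{-1}-\I$ and $\mathbf{F}_2=2\W-\I$. With $\zeta=2\lambda-1$, we have $|\zeta|\geqslant1$ and
\[
(\zeta\I-\mathbf{F}_1\mathbf{F}_2)^{-1}=\zeta^{-1}\big(\I+\mathbf{F}_1(\zeta\I-\mathbf{F}_2\mathbf{F}_1)^{-1}\mathbf{F}_2\big).
\]
So we may replace $\R$ by $\R'=(\I+\mathbf{F}_2\mathbf{F}_1)/2$. Since $\|\P\|,\|\R'\|\lesssim1$, the Neumann series lets us assume $|\lambda|\lesssim1$.

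Both $\lambda\I-\P$ and $(\lambda\I-\R')(\I+\rho\B)$ have the form
\[
\lambda\I-\W+t\big((\kappa-1)\I+\W\big)\B,
\]
with $(t,\kappa)=(\gamma,1)$ and $(\rho,\lambda)$ respectively. Suppose that this matrix sends $v$ to $b$. It suffices to prove $\|v\|\lesssim(\sigma^2+1/t)\|b\|$. Put
\[
z=\lambda-1,\qquad \L=\D-\K,\qquad f=\A v,\qquad \phi=t\A^\top f .
\]
Multiplying the equation by $\D$ gives
\begin{equation}
\label{eq:main}
z\D v+\L v+\kappa\D\phi-\L\phi=\D b .
\end{equation}
The energy $E(v)=\langle v,\L v\rangle=\frac12\sum_{i,j}K_{ij}|v_i-v_j|^2$ satisfies $\|\nabla v\|^2\lesssim E(v)\lesssim\|\nabla v\|^2$.

\emph{Case 1: $|z|\leqslant\sigma^{-1/2}$.} Define
\[
\cN^2=|z|\|v\|^2+E(v)+t\|f\|^2 .
\]
Taking the inner product of \eqref{eq:main} with $\phi$ gives
\begin{equation}
\label{eq:testphi}
\|\phi\|^2\lesssim\big(|z|\|v\|+\|b\|\big)\|\phi\|+\cN\|\nabla\phi\|+\|\nabla\phi\|^2 .
\end{equation}
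By \eqref{eq:basic}, $\|\nabla\phi\|\lesssim\cN/\sigma$. Therefore $\|\phi\|\lesssim\sigma^{-1/4}\cN+\|b\|$, and
\begin{equation}
\label{eq:gain}
t\|f\|_Y\lesssim\sigma^{-1/12}\cN+\sigma^{1/6}\|b\| .
\end{equation}
Now take the inner product of \eqref{eq:main} with $v$, and write $\D\phi=\bar d\phi+(\D-\bar d\I)\phi$. Negligibility gives
\begin{equation}
\label{eq:testv}
\big|z\langle v,\D v\rangle+E(v)+\kappa\bar d\,t\langle\A v,f\rangle\big|
\lesssim t\|f\|_Y\|v\|_X+\cN^2/\sigma+\|b\|\|v\| .
\end{equation}
For later use, note that \eqref{eq:testphi}--\eqref{eq:testv} did not use the relation $f=\A v$.

We now use that relation. Since $|\lambda|\geqslant1$, we have $\mathrm{Re}\,z\geqslant-|z|^2/2$. Thus $z$, $1$ and $\kappa$ lie in a sector of opening at most $2\pi/3$, and the left side of \eqref{eq:testv} is at least $\cN^2/2$. Put $\vartheta=\sigma+t^{-1/2}$. By \eqref{eq:basic},
\[
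\|v\|\lesssim\vartheta\cN,\qquad\|v\|_X\lesssim\vartheta\cN/\sigma .
\]
If $t\geqslant\sigma^{-2}$, we bound $t\|f\|_Y$ by \eqref{eq:gain}. If $t<\sigma^{-2}$, we use instead the immediate bound $t\|f\|_Y\lesssim\sigma^{1/6}t^{1/2}\cN$. In both cases, \eqref{eq:testv} yields
\[
\cN^2\lesssim\sigma^{-1/12}\cN^2+\vartheta\|b\|\cN .
\]
Hence $\cN\lesssim\vartheta\|b\|$ and $\|v\|\lesssim\vartheta^2\|b\|$, as required.

\emph{Case 2: $|z|>\sigma^{-1/2}$.} For real $\mu\in[-1+1/M,1]$, we have $|\lambda-\mu|\geqslant1-|\mu|\geqslant(1-\mu)/(2M)$. By the triangle inequality,
\begin{equation}
\label{eq:dist}
|\lambda-\mu|\gtrsim|z|+(1-\mu).
\end{equation}
The matrix $\W$ is self-adjoint in the $\D$ inner product, and $W_{ii}\geqslant(2r+1)^{-2}$. By Gershgorin's theorem, its eigenvalues lie in $[-1+1/M,1]$. The vector $w=zv+\kappa\phi$ satisfies
\[
(\lambda\I-\W)w=zb+(z+\kappa)(\I-\W)\phi .
\]
The spectral theorem and \eqref{eq:dist} therefore give
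\[
\|w\|\lesssim\|b\|+|z|^{-1/2}E(\phi)^{1/2}\lesssim\|b\|+\sigma^{-3/4}\|f\| .
\]
On the other hand, $\A w=(z\I+\kappa t\A\A^\top)f$. This last matrix is normal. Its eigenvalues are $\lambda-(1-t\beta)$ for ISTA and $(1+t\beta)(\lambda-(1+t\beta)^{-1})$ for ADMM, where $\beta\in[0,1]$. By \eqref{eq:dist},
\[
\|w\|\geqslant\|\A w\|\gtrsim|z|\|f\|\geqslant\sigma^{-1/2}\|f\| .
\]
It follows that $\|f\|\lesssim\sigma^{1/2}\|b\|$, and then $\|v\|=\|w-\kappa\phi\|/|z|\lesssim\sigma\|b\|$.
\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:main}}]
Choose $c_1$ so that $9(2p+1)^2c_1^2=\varepsilon/2$. If $\|\xi\|_\infty\leqslant c_1h\sqrt{\log\sigma}$, then adjacent values of $u+\xi$ differ by at most $3c_1h\sqrt{\log\sigma}$ for large $\sigma$. Every bond then has weight at least $1/M$.

Each weight in \eqref{eq:nlm} is a $(1/h)$-Lipschitz function of the patch difference. So $|d_i(u+\xi)-d_i(\xi)|$ is at most a constant times the sum of $|\nabla u|$ within distance $r+p$ of $i$. By Lemma \ref{lem:negl}(a), this difference is negligible for every cartoon $u$ and every realization of $\xi$. By Lemma \ref{lem:negl}(b), $d_i(\xi)-\bar d$ is negligible outside an event of probability $e^{-M}$. Thus Proposition \ref{prop:res} applies with the probability in \eqref{eq:prob}.

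It bounds the resolvent by $\Lambda/2$ on $|\lambda|\geqslant1$, where $\Lambda$ is $\Lambda(\gamma)$ or $\Lambda(\rho)$. By the Neumann series, the resolvent is bounded by $\Lambda$ on $|\lambda|\geqslant1-1/\Lambda$. Cauchy's formula on this circle gives the stated bounds on the powers.

If the bond weights are floored, they exceed $1/M$ automatically. The weights remain bounded, local and Lipschitz, so the rest of the proof, including Lemma \ref{lem:negl}, is unchanged.
\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:protocol}}]
Take $c=c_1^2/4$. The event $\|\nu\|_\infty\leqslant c_1h\sqrt{\log\sigma}$ fails with probability at most $2n\sigma^{-2ch^2/\tau^2}\leqslant2/n$. We work on this event.

Let $\xi_0$ be $\nu$ or its median, according to the choice of $x_0$, and let $\xi_{k+1}=\W(\xi_k)\xi_k$. Each $\xi_k$ is a texture, does not depend on $\gamma$, and satisfies $\|\xi_k\|_\infty\leqslant\|\nu\|_\infty$. Write $\tilde O$ for bounds that hide powers of $\log\sigma$. We claim that $u_k=x_k-\xi_k$ satisfies
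\[
\|u_k\|_\infty=\tilde O(1),\qquad\|\nabla u_k\|_\infty=\tilde O(1/\sigma)\qquad(k\leqslant k_0).
\]

The median is monotone and commutes with adding constants. Hence $\|u_0-\H x^\natural\|_\infty=O(1/\sigma)$, which proves the claim for $k=0$. Suppose it holds for some $k<k_0$. By Assumption \ref{asm:blur}, the image $w=u_k-\gamma\H^\top(\H x_k-y)$ satisfies the same two bounds. Moreover,
\[
u_{k+1}-w=\big(\W(x_k)-\I\big)w+\big(\W(x_k)-\W(\xi_k)\big)\xi_k .
\]
In the maximum norm, the first term is $O(\|\nabla w\|_\infty)$ and the second is $O(\|\nabla u_k\|_\infty\|\xi_k\|_\infty)$. Both are $\tilde O(1/\sigma)$, which proves the claim.

Thus $u_{k_0}$ is a cartoon for every $\gamma\in(0,2)$. Apply Theorem \ref{thm:main} to $\xi_{k_0}$, noting that $e^{-M}\leqslant1/n$ for large $\sigma$.
\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:div}}]
We first show that one trap destabilizes an otherwise regular image. Since $\P$ is not normal, this local fact does not by itself give an eigenvalue for the actual image. We pass to the actual image through the traces of $\P^k$.

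\emph{Step 1: the trap.} Define
\[
d_-=\sum_{j\in\mathbb{Z}}s(j,0),\qquad d_+=\sum_{j\in\mathbb{Z}}s(j,0)e^{-(2p+1)j^2},\qquad\theta=\frac{d_--d_+}{4(d_-+d_+)}>0 .
\]
Let $\ell$ be a large even integer. Consider three horizontal ridges: the middle ridge $\{0\leqslant i_1<\ell,\ i_2=0\}$ and its translates by $(-\lfloor\theta\ell/2\rfloor,\pm(2p+r+2))$. Let the pattern $g^*$ equal $10h\sqrt{\log\sigma}$ on the ridges and $0$ elsewhere, with the ramp $h\max(i_1-\ell/2,0)$ added on the middle ridge.

Let $T$ be the set of pixels whose patch meets a ridge. It consists of three rectangles, more than $r$ apart, each surrounded by a ring of pixels outside $T$. Put two pixels of a rectangle in the same \emph{cluster} if the ridge occupies the same positions in their patches. Each rectangle has $2p+1$ clusters that are rows of $\ell-2p$ pixels. Its other clusters are singletons, and their number does not depend on $\ell$.

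Let $\W_T$ be the denoiser on $T$ obtained by keeping only the weights within clusters and normalizing. For the guide $g^*$, it does not depend on $\sigma$, and it is irreducible on each cluster. Its spectral projection for the eigenvalue $1$ is
\[
\Pi=\sum_{J}\mathbf{1}_J\pi_J^\top ,
\]
where $J$ runs over the clusters and $\pi_J$ is the probability vector on $J$ proportional to the degrees. Let $\V$ be the $|T|\times3$ matrix with rows $(1,i_1,i_2)$. We claim that
\begin{equation}
\label{eq:orient}
\det(\V^\top\Pi\V)<0 .
\end{equation}

Reflection in $i_2$ shows that this matrix is block diagonal, and its last diagonal entry is positive. Let $m_J$ and $m'_J$ be the means of $i_1$ on $J$ under the uniform law and under $\pi_J$. By Cauchy--Binet, the remaining $2\times2$ block has determinant
\[
\sum_{\{J,J'\}}|J||J'|\,(m_J-m_{J'})(m'_J-m'_{J'}).
\]
Apart from $O(1)$ pixels, the degrees in a row cluster of the middle rectangle are $d_-$ on the left half and $d_+$ on the right half. Such a cluster has $m_J=\ell/2+O(1)$ and $m'_J=\ell/2-\theta\ell+O(1)$. For the other row clusters, both means are $\ell/2-\theta\ell/2+O(1)$. The sum is therefore $-\frac12(2p+1)^2\theta^2\ell^4+O(\ell^3)$. We fix $\ell=\ell(p,s)$ so that it is negative.

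The \emph{core} is a square of fixed size containing all pixels within distance $r+p$ of $T$. We call it a \emph{trap} if $|\nu-g^*|\leqslant\delta_0h$ on it. Since $\H x^\natural$ varies by $O(1/\sigma)$ on the core, we can fix $\delta_0=\delta_0(p,s)>0$ so that the following hold uniformly over traps, for the guide $y$:
\begin{itemize}
\item the determinant in \eqref{eq:orient} is at most a negative constant;
\item the eigenvalues of $\W_T$ other than $1$ are bounded away from $1$;
\item every weight from a cluster to a pixel outside it is at most $\sigma^{-20}$.
\end{itemize}
The Gaussian density shows that, for $h\geqslant\tau$, the core is a trap with probability at least $p_*=\sigma^{-C_1h^2/\tau^2}$, where $C_1=C_1(p,s)$. We call the core \emph{quiet} if $|\nu|\leqslant c_1h\sqrt{\log\sigma}$ on it. This event is disjoint from the first and has probability at least $1/2$.

\emph{Step 2: comparison kernels.} Place $\Theta(n/\sigma^{36})$ disjoint square blocks of side $10\sigma^{18}$ in the image, each with a core at its center. For each block, define a comparison kernel on the whole torus. It equals $K_{ij}(y)$ if the patches at $i$ and $j$ both lie in the block, and $\mathbb{E}K_{ij}(\nu)$ otherwise.

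Call the block \emph{good} if two conditions hold. First, $|\nu|\leqslant c_1h\sqrt{\log\sigma}$ on the block minus the core. Second, the array $d_i(\nu)-\bar d$ is negligible when restricted to those $i$ whose $(r+p)$-neighborhood lies in the block minus the core. These events are independent across blocks and independent of the noise in the cores. If $h\geqslant C\tau$ with $C$ large, a union bound and Lemma \ref{lem:negl}(b) show that each block is good with probability at least $1/2$.

For a good block, the comparison degrees minus $\bar d$ are negligible whatever the core contains. Indeed, Lemma \ref{lem:negl}(a) covers the contributions of $\H x^\natural$, of the core, and of the block boundary. Let $\P_0$ and $\P_1$ be the comparison ISTA matrices for an arbitrary quiet core and an arbitrary trap. Proposition \ref{prop:res} applies to $\P_0$.

\emph{Step 3: $\P_1$ has a real eigenvalue greater than $1+\sigma^{-7}$.} Set $z=\sigma^{-7}$ and $\lambda=1+z$. It suffices to show that $\det(\lambda\I-\P_1)<0$.

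For now, delete all weights leaving the clusters and renormalize. This changes $\P_1$ by $O(\sigma^{-20})$ and splits the denoiser as $\W_O\oplus\W_T$, where $O$ is the complement of $T$. Extend each vector $v$ on $O$ to an image $\tilde v$ by filling each rectangle with the value at one fixed pixel of its surrounding ring. Every image is uniquely $\tilde v+\mu$ with $\mu$ supported in $T$, and this change of variables has determinant $1$. With
\[
f=\A(\tilde v+\mu),\qquad\phi=\gamma\A^\top f,
\]
the matrix whose determinant we need becomes
\begin{equation}
\label{eq:block}
\begin{pmatrix}v\\ \mu\end{pmatrix}\longmapsto
\begin{pmatrix}(\lambda\I-\W_O)v+\W_O\phi|_O\\ (\lambda\I-\W_T)(\tilde v|_T+\mu)+\W_T\phi|_T\end{pmatrix}.
\end{equation}

Let $E_O$ be the energy of the kernel on $O$. All bonds in $O$ have weight at least $1/M$, and the rings are connected and have fixed size. Therefore
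\[
\|\nabla\tilde v\|^2\lesssim E_O(v),\qquad \|\phi\|\lesssim\|\phi|_O\|+\|\nabla\phi\| .
\]
The degrees on $O$, extended by zero to $T$, still differ from $\bar d$ by a negligible array. Hence Case 1 of Proposition \ref{prop:res} applies to the first row of \eqref{eq:block}, with $E_O$ in place of $E$ and with $\tilde v$ in place of $v$ in $\A v$ and $\|v\|_X$.

Taking $\mu=0$ shows that the upper left block of \eqref{eq:block} has an inverse of norm $\lesssim\sigma^2$. This block stays invertible as the step size decreases from $\gamma$ to $0$, where it equals $\lambda\I-\W_O$. Its determinant is therefore positive.

Given a real $\mu$, choose $v$ so that the first row of \eqref{eq:block} vanishes. Define the response matrix $\G$ by $\G\mu=\phi|_T$, and put $\cN^2=z\|v\|^2+E_O(v)+\gamma\|f\|^2$. Since $\A\mu$ is supported in a square of side $3\sigma$,
\begin{equation}
\label{eq:fried}
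\|\A\mu\|/\sigma\lesssim\|\nabla\A\mu\|=\|\nabla f-\nabla\A\tilde v\|\lesssim\cN .
\end{equation}
Together with \eqref{eq:basic}, this gives $\|\tilde v\|_X\lesssim\cN$. By \eqref{eq:gain}, the right side of \eqref{eq:testv} is $\lesssim\sigma^{-1/12}\cN^2$. Substituting $\A\tilde v=f-\A\mu$ in its left side yields
\begin{equation}
\label{eq:positive}
\mu^\top\G\mu\gtrsim\cN^2 .
\end{equation}

We now use smoothness. By summation by parts, the transfer function of $a$ is $O((\sigma|\omega|)^{-j})$ for every $j$. Thus $\phi$ is the sum of a function with frequencies $|\omega|\leqslant M/\sigma$ and a remainder of norm $\lesssim\sigma^{-4}\cN$. In particular, $\|\nabla\phi\|\lesssim\|\phi\|/\sigma+\sigma^{-4}\cN$, and \eqref{eq:testphi} gives $\|\phi\|\lesssim\cN/\sigma$. There are $\lesssim n/\sigma^2$ low frequencies, so Cauchy--Schwarz in the Fourier domain gives
\begin{equation}
\label{eq:derivs}
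\|\nabla^j\phi\|_\infty\lesssim\sigma^{-2-j}\cN\qquad(j=0,1,2).
\end{equation}

Fix a basis $\mu_0,\mu_1,\ldots$ of $\mathbb{R}^T$ whose matrix $\J$ satisfies $\V^\top\J=(\I_3\ \ 0)$. Thus $\mu_1$ and $\mu_2$ annihilate constants, and the later vectors annihilate affine functions. Put
\[
w_0=\sigma^{-2},\qquad w_1=w_2=\sigma^{-3},\qquad w_j=\sigma^{-4}\quad(j\geqslant3).
\]
By \eqref{eq:derivs}, $|\mu_j^\top\G\mu|\lesssim w_j\cN$. For $\mu=\mu_k$, this and \eqref{eq:positive} give $\cN\lesssim w_k$. Hence
\begin{equation}
\label{eq:upper}
|(\J^\top\G\J)_{jk}|\lesssim w_jw_k .
\end{equation}
By \eqref{eq:sup}, it also follows that the map $\mu\mapsto\tilde v|_T$ has norm $\lesssim\sigma^{-2}$.

For a lower bound, let $\mu=\sum_{j\leqslant2}\alpha_j\mu_j$. Testing $\A\mu$ against $1,i_1,i_2$ on its support gives $|\alpha_0|\lesssim\sigma\|\A\mu\|$ and $|\alpha_1|+|\alpha_2|\lesssim\sigma^2\|\A\mu\|$. By \eqref{eq:fried} and \eqref{eq:positive}, $\mu^\top\G\mu\gtrsim\sum_{j\leqslant2}w_j^2\alpha_j^2$. A real $3\times3$ matrix whose symmetric part is at least $\delta\I$, with $\delta>0$, has determinant at least $\delta^3$. So the leading $3\times3$ minor of $\J^\top\G\J$ is positive and $\gtrsim(w_0w_1w_2)^2=\sigma^{-16}$.

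Since $(\lambda\I-\W_T)^{-1}\W_T=z^{-1}(\Pi+O(z))$, the Schur complement of the upper left block of \eqref{eq:block} is
\[
(\lambda\I-\W_T)\big(\I+o(1)+z^{-1}(\Pi+O(z))\G\big).
\]
Now restore the deleted weights. The upper left block keeps a positive determinant, and the Schur complement changes by $\lesssim\sigma^{-16}$. This change is absorbed in the $o(1)$ term, because $\|(\lambda\I-\W_T)^{-1}\|=O(\sigma^7)$. Thus $\det(\lambda\I-\P_1)$ has the sign of
\[
\det(\I+z^{-1}\Pi'\G)=\det\big(\I+z^{-1}(\J^{-1}\Pi'\J^{-\top})(\J^\top\G\J)\big),\qquad\Pi'=\Pi+o(1).
\]

Expand this determinant in principal minors and apply Cauchy--Binet. We obtain a bounded number of terms, one for each pair of index sets of equal size. The leading $3\times3$ block of $\J^{-1}\Pi'\J^{-\top}$ is $\V^\top\Pi'\V$. By \eqref{eq:orient}, the term in which both sets are $\{0,1,2\}$ is negative, with magnitude at least $\sigma^{21-16-0.1}=\sigma^{4.9}$. By \eqref{eq:upper}, each index $j$ in either set contributes a factor of at most $\sigma^{7/2+1/200}w_j$ to any term. The numbers $\sigma^{7/2}w_j$ are
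\[
\sigma^{3/2},\ \sigma^{1/2},\ \sigma^{1/2},\ \sigma^{-1/2},\ \sigma^{-1/2},\ldots,
\]
so every other term is $O(\sigma^{4.6})$. The determinant is negative, which completes this step.

\emph{Step 4: a trap changes a trace.} Let $e_k=\tr\P_1^k-\tr\P_0^k$. We claim that $|e_k|>2n$ for some $k\leqslant\sigma^{17}$. Consider
\[
\Delta(\zeta)=\frac{\det(\I-\zeta\P_1)}{\det(\I-\zeta\P_0)},\qquad
\log\Delta(\zeta)=-\sum_{k\geqslant1}\frac{e_k}{k}\zeta^k\quad\text{near }0 .
\]
The matrix $\P_1-\P_0$ has bounded rank and norm. By Proposition \ref{prop:res}, $\Delta$ is analytic on the closed unit disk, and $\log|\Delta|\leqslant C_2\log\sigma$ there for some constant $C_2$. By Step 3, its smallest zero has modulus $r_1<(1+\sigma^{-7})^{-1}$. Carath\'eodory's coefficient inequality, applied to $\log\Delta$ on $|\zeta|<r_1$, gives
\[
|e_k|\,r_1^k/k\leqslant2C_2\log\sigma .
\]

Suppose the claim fails. Put $r_2=r_1(1+\sigma^{-8})\leqslant1-\sigma^{-7}/2$ and $F(\zeta)=\sum_{k\leqslant\sigma^{17}}e_k\zeta^k/k$. On $|\zeta|=r_2$, the terms with $k\leqslant\sigma^8$ contribute $O(\sigma^8\log\sigma)$ to $|F|$. The others contribute at most $2n\sum_{k>\sigma^8}r_2^k\leqslant1$. The function $\Delta e^F-1$ vanishes to order greater than $\sigma^{17}$ at $0$ and equals $-1$ at a point of modulus $r_1$. The Schwarz lemma gives
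\[
1\leqslant(1+\sigma^{-8})^{-\sigma^{17}}\exp\big(O(\sigma^8\log\sigma)\big),
\]
which is false for large $\sigma$.

\emph{Step 5: the actual image.} The trace of $\P^k$ is a sum over closed walks with $k$ steps, each of length at most $3\sigma$. For $k\leqslant\sigma^{17}$, a walk affected by a core stays in the part of its block where the actual and comparison matrices agree. So switching the core of a good block from quiet to trap changes $\tr\P^k$ by exactly the corresponding $e_k$, whatever the other blocks contain.

Generate the noise in the cores independently as follows. With probability $2p_*$, mark the core, draw one configuration conditioned to be quiet and one conditioned to be a trap, and choose between them by a fair coin. Otherwise draw from the remaining part of the Gaussian law. This is possible because the two events are disjoint and each has probability at least $p_*$.

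If $C$ is large enough, the expected number of good blocks with a marked core is at least $\sigma^{20}$. By Chebyshev's inequality, there are at least $\sigma^{19}$ such blocks with probability $1-O(\sigma^{-20})$. Condition on everything except the coins. By Step 4, there is a single $k\leqslant\sigma^{17}$ for which at least $\sigma^2$ of these blocks have $|e_k|>2n$. Condition also on the coins of all the other blocks.

We use Erd\H{o}s's form of the Littlewood--Offord inequality \cite{Erdos}: if $m$ real numbers all have modulus greater than $2n$, then a uniformly random subset sum lies in any given interval of length $2n$ with probability at most $2^{-m}\binom{m}{\lfloor m/2\rfloor}=O(m^{-1/2})$. It follows that
\[
\mathbb{P}\big(|\tr\P^k|\leqslant n\ \text{for all }k\leqslant\sigma^{17}\big)=O(1/\sigma).
\]
Since $\varrho(\P)\leqslant1$ implies $|\tr\P^k|\leqslant n$ for every $k$, the theorem follows.
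\end{proof}

\begin{thebibliography}{12}

\bibitem{Venkat}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{Sreehari}
S.~Sreehari \emph{et al.}, ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' \emph{IEEE Trans. Comput. Imaging}, vol.~2, 2016.

\bibitem{Buades}
A.~Buades, B.~Coll, and J.-M. Morel, ``A non-local algorithm for image denoising,'' in \emph{Proc. IEEE CVPR}, 2005.

\bibitem{GC}
R.~G. Gavaskar and K.~N. Chaudhury, ``Plug-and-play ISTA converges with kernel denoisers,'' arXiv:2004.03145, 2020.

\bibitem{Athalye}
C.~D. Athalye, K.~N. Chaudhury, and B.~Kumar, ``On the contractivity of plug-and-play operators,'' arXiv:2309.16899, 2023.

\bibitem{Scaled}
R.~G. Gavaskar, C.~D. Athalye, and K.~N. Chaudhury, ``On plug-and-play regularization using linear denoisers,'' \emph{IEEE Trans. Image Process.}, vol.~30, 2021.

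\bibitem{Sinha}
A.~Sinha, B.~Kumar, C.~D. Athalye, and K.~N. Chaudhury, ``Linear convergence of plug-and-play algorithms with kernel denoisers,'' arXiv:2505.15318, 2025.

\bibitem{Banerjee}
D.~Banerjee and K.~N. Chaudhury, ``On the Schur stability of some image reconstruction operators,'' arXiv:2509.06715, 2025.

\bibitem{Biskup}
M.~Biskup, ``Recent progress on the random conductance model,'' \emph{Probab. Surv.}, vol.~8, 2011.

\bibitem{Zeng}
G.~L. Zeng and G.~T. Gullberg, ``Unmatched projector/backprojector pairs in an iterative reconstruction algorithm,'' \emph{IEEE Trans. Med. Imaging}, vol.~19, 2000.

\bibitem{Tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\bibitem{Erdos}
P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.

\end{thebibliography}

\end{document}
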